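# THE EXACT COST OF A HIDDEN OR SLIPPING REFERENCE IN ADAPTIVE AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit that logs only differences knows its responses up to a common offset. For two binary rules, this is known to lower the best adaptive error exponent. We study the identification of one of $M$ rules from $q$-ary responses with symmetric noise, where $M$ ranges from two to exponential in the budget. Equivalently, we study fixed-length feedback coding with an unknown offset. We find the exact exponent for every alphabet and every subexponential $M$, and decide exactly when the loss disappears. With at least three rules, differences attain the raw-record exponent at every rate if and only if $q=2$, or $q\ge4$ and the noise is at least an explicit threshold $\eta_q\sim(q-1)4^{-q}$. We also determine the entire reliability function, for every alphabet and noise level, when corrupted log entries make the offset slip. One slip costs as much as any sublinear number. For a persistent offset in the remaining regimes, an interval of low positive rates stays open, and we show that the exponent need not be convex in the rate.

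## 1 INTRODUCTION

An auditor wants to learn which of several declared rules a noisy system follows. The log records how responses differ but omits the responses. Anonymous (2026) solved this problem for two rules and binary responses. There, adaptive queries improve on every fixed design, yet fall strictly short of an audit that retains one raw response.

The mechanism is simple. A rival rule may choose the offset that suits it best, so it can always explain a fraction $1/q$ of the responses. Noise can first build a lead for one rule while its rival rests at this floor, and then bring the rival back. Two binary rules do not reveal how general this obstruction is. Does it survive more rules or more response values? What happens when an entry of the log is wrong?

We answer these questions through two one-step quantities. One measures a contest between two rules with known offsets. The other measures the rise of one rule against a rival at the floor. With a persistent offset, the auditor can balance the two. If the offset can change once, the rules can exchange roles, and the worse quantity decides.

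The strict loss turns out to depend on the setting. For binary responses it vanishes at every rate once there is a third rule. For ternary responses it is present at rate zero under every noise level. For four response values it vanishes exactly when the noise exceeds about $9.46\%$, even with two rules, although fixed designs then still lose a quarter of the exponent.

The main technical step is to choose a single query that works for exponentially many rules, each with its own uncertainty about the offset. Section 8 separates this problem from feedback coding over a known channel.

## 2 MANY RULES AND THREE RECORDS

There are $M\ge2$ rules, and responses lie in $\mathbb Z_q$, $q\ge2$. A query assigns a label $x_j\in\mathbb Z_q$ to each rule $j$, and every assignment is available. Under rule $j$, the response equals $x_j$ with probability $1-\eta$ and is otherwise uniform on the other values. Noise is independent across acquisitions, and $0<\eta<1-1/q$. Thus

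$$\mathbb P(X=y)=\frac{e^{\lambda\mathbf 1\{y=x_j\}}}{Z},\qquad \lambda=\log\frac{(q-1)(1-\eta)}{\eta},\qquad Z=e^\lambda+q-1. \tag{1}$$

The auditor makes exactly $N$ acquisitions. Queries and the final decision may depend on the released record and on independent randomness.

**Retained, paired-only, and slipping records.** The *paired-only* record releases $X_t-X_{t-1}$ for $t\ge2$, which determines all differences. The *retained-reference* record also releases $X_1$, hence all responses. The *slipping* record is the paired-only record plus an unknown fixed sequence with at most $k$ nonzero entries.

Risk is the largest error probability over rules and corruption patterns. Write $\mathcal R_{\rm pair}$, $\mathcal R_{\rm keep}$ and $\mathcal R_{\rm slip}$ for the optimal risks. At $q=M=2$, the queries are the controls and informative queries of Anonymous (2026).

**Lemma 1 (Records as offsets).** *The paired-only risk is the minimax risk of observing $Y_t=X_t+g$ with $g$ unknown. The slipping risk is that of observing $Y_t=X_t+g_t$, where the unknown sequence $(g_t)$ changes at most $k$ times.*

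*Proof.* Consecutive differences of $Y$ give the record. Conversely, draw $Y_1$ uniformly and add the released differences in turn. The initial offset $Y_1-X_1$ is uniform and independent of the noise. This simulates the offset model, with an error probability that is an average over initial offsets. □

We use the offset model from now on. It is feedback coding of $M$ messages, with $x_j$ the next letter of message $j$.

## 3 THE EXACT VALUE OF A REFERENCE

Define

$$A(s)=e^{\lambda s}+e^{\lambda(1-s)}+q-2,\qquad B(s)=e^{\lambda(1-s)/q}\,(e^{\lambda s}+q-1).$$

Both have the form $\sum_y e^{\lambda V(y)}$. For $A$, take $V=(s,1-s,0,\dots,0)$. For $B$, take $V=s\delta_0+(1-s)U$, with $U$ uniform. On $[0,\frac12]$, $A$ strictly decreases and $B$ strictly increases. For $s\le\frac12$ and any probability vector $V$, convexity gives

$$\max V\le1-s\quad\Longrightarrow\quad\sum_y e^{\lambda V(y)}\le A(s). \tag{2}$$

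Let $s^\star$ be the largest $s\le\frac12$ with $B(s)\le A(s)$. By (2), $s^\star\ge s_q:=(q-1)/(2q-1)$. For $q=2$, $s^\star=\frac13$. Put

$$\beta=\log\frac{Z}{A(\frac12)},\qquad \Gamma_{\rm pair}=\log\frac{Z}{A(s^\star)},\qquad \Gamma_{\rm slip}=\log\frac{Z}{\max\{A(\frac12),B(\frac12)\}}.$$

Here $\beta$ is the classical exponent for two rules with raw responses. Set $\Gamma_{\rm keep}=\beta$ for $q\ge3$ and $\Gamma_{\rm keep}=\log(Z/A(\frac13))$ for $q=2$.

The number of rules enters through the function of Gallager (1965):

$$E_0(\rho)=\log\frac{Z}{S(1+\rho)},\qquad S(n)=q\Big(\frac{e^{\lambda/n}+q-1}{q}\Big)^n.$$

Its derivative $R_\rho=E_0'(\rho)$ decreases from the capacity $C$ to zero. Its limit $\log(Z/(qe^{\lambda/q}))$ exceeds each of the three constants $\Gamma$, so $E_0(\rho_\Gamma)=\Gamma$ has a unique solution. Define

$$\mathcal E(R;\Gamma)=\max_{\rho\ge0}\big[\min\{E_0(\rho),\Gamma\}-\rho R\big]. \tag{3}$$

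This is the line $\Gamma-\rho_\Gamma R$ for $R\le R_{\rho_\Gamma}$ and the sphere-packing exponent above that rate.

Throughout, $M=M_N\ge2$ and $N^{-1}\log M_N\to R\in[0,C)$. The *exponent* of a record is $\lim -N^{-1}\log\mathcal R$.

**Theorem 2 (A persistent offset).** *At $R=0$, the paired-only exponent is $\Gamma_{\rm pair}$. At every rate,*

$$\mathcal E(R;\Gamma_{\rm pair})\le\liminf-\tfrac1N\log\mathcal R_{\rm pair}\le\limsup-\tfrac1N\log\mathcal R_{\rm pair}\le\mathcal E(R;\Gamma_{\rm keep}). \tag{4}$$

*For $M_N\ge3$, the right side is the retained-reference exponent. The two sides agree if $q=2$, if $s^\star=\frac12$, or if $R\ge R_{\rho_{\Gamma_{\rm pair}}}$.*

**Theorem 3 (A slipping offset).** *For every $q$, $\eta$ and $R$, and every sequence $1\le k_N=o(N)$, the slipping exponent is $\mathcal E(R;\Gamma_{\rm slip})$.*

For $q\ge4$, let $\chi_q>1$ solve $\chi^{q-1}=\sum_{i=0}^{q-3}(q-2-i)\chi^i$, and set

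$$\eta_q=\frac{q-1}{\chi_q^{2q}+q-1}.$$

**Corollary 4 (When differences are enough).** *With at least three rules, the paired-only and retained-reference exponents agree at every rate if and only if*

$$q=2,\qquad\text{or}\qquad q\ge4\ \text{ and }\ \eta\ge\eta_q.$$

*With two rules they agree exactly in the second case. In that case slips cost nothing either. Moreover, $\eta_q\sim(q-1)4^{-q}$.*

*Proof.* For $q=2$, $\Gamma_{\rm pair}=\Gamma_{\rm keep}<\beta$. In general, $\Gamma_{\rm pair}=\beta$ exactly when $B(\frac12)\le A(\frac12)$, and then $\Gamma_{\rm slip}=\beta$ too. With $\chi=e^{\lambda/(2q)}>1$,

$$B(\tfrac12)-A(\tfrac12)=\chi^q(\chi-2)+(q-1)\chi-(q-2)=(\chi-1)^2\Big(\chi^{q-1}-\sum_{i=0}^{q-3}(q-2-i)\chi^i\Big).$$

For $q\ge3$, the last factor divided by $\chi^{q-1}$ strictly increases from $1-\binom{q-1}{2}$ to $1$. It is therefore positive for $q=3$ and changes sign once for $q\ge4$. The middle expression is positive at $2$ and, for large $q$, negative at $2-q^{-2}$. Hence $\chi_q^{2q}\sim4^q$. □

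Numerically, $\eta_4\approx0.0946$, $\eta_5\approx0.0137$ and $\eta_6\approx0.0026$.

Adaptation is essential here. In a fixed paired-only design for two rules, some label difference occurs in at least $N/q$ queries, and the offsets can cancel it. Each other query supplies Chernoff information $\beta$. The best fixed exponent is thus $(1-1/q)\beta$, attained by equal allocation and a union bound over offsets.

Table 1: Rate-zero exponents at $\eta=0.1$.

| $q$ | Fixed, $M=2$ | Slipping | Paired-only | Retained, $M\ge3$ | Retained, $M=2$ |
|---|---|---|---|---|---|
| 2 | 0.255 | 0.367 | 0.445 | 0.445 | 0.511 |
| 3 | 0.497 | 0.683 | 0.735 | 0.746 | 0.746 |
| 4 | 0.663 | 0.884 | 0.884 | 0.884 | 0.884 |

Sections 4 and 5 prove achievability in Theorems 2 and 3. Section 6 proves the converses.

## 4 CHOOSING A QUERY WITHOUT KNOWING THE OFFSET

Fix $s\in[s_q,\frac12]$ and a real $n\ge2$. Put

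$$\theta=\lambda/n,\qquad r=(1-s)/s\in[1,2],\qquad F_*=\max\{A(s),B(s),S(n)\}.$$

Each rule has a *mass* $\mu_j$, with $\sum_j\mu_j=1$, and a *profile* $\kappa_j$, which is a probability vector on offsets. The label $x_j$ translates the profile to $\kappa_j(\cdot-x_j)$.

Divide the rules into *heavy* rules, which receive fixed labels, and *light* rules, which receive random labels. Let $d$ be the total light mass, and define

$$P(y)=\sum_{j\ \rm heavy}\mu_j\kappa_j(y-x_j),\qquad D(y)=\frac1d\sum_{j\ \rm light}\mu_j\,\mathbb E\,e^{\theta\kappa_j(y-x_j)},$$

with $D=1$ if $d=0$. The cost of the query is

$$F(P,d;D)=\sum_y e^{\lambda P(y)}D(y)^{nd}.$$

It is convex in $(P,d)$ for fixed $D$. It is convex in $D$ when $nd\ge1$.

**Lemma 5 (A query of bounded cost).** *Suppose that every heavy rule $j$ with $\mu_j>s$ has another heavy rule $\ell$ with $\mu_\ell\ge\mu_j/r$ and $\min\kappa_\ell=0$. Then the labels can be chosen so that $F(P,d;D)\le F_*$.*

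The proof occupies this section. Set

$$\gamma=\frac{1-2s}{1-s},\qquad T(m)=1-s-\gamma(1-m).$$

The condition $s\ge s_q$ says that $\gamma\le1/q$. Since $T(s)=s$ and $\gamma\le1-s$, for $0\le m\le1$ we have

$$T(m)\ge\min\{s,m\},\qquad T(m)\ge(1-s)m\ge m/2. \tag{5}$$

**Why the heavy rules can be kept apart.** Call $f^\circ=f-\min f$ the *excess* of a vector $f$, and call $\max f^\circ$ its *peak*. Start with the heavy vectors $\mu_j\kappa_j$, and let $m$ be the total mass of their excesses.

Every peak is at most $T(m)$. If $\mu_j\le s$, this is the first bound in (5). If $\mu_j>s$ and the peak is $b$, then $m\ge b+\mu_\ell\ge b+b/r=b/(1-s)$, and the second bound applies.

Take two of the vectors, $f$ and $f'$. Call a cell $(y,y')$ of the $q\times q$ grid *bad* if $f^\circ(y)+f'^\circ(y')>T(m)$. Two bad cells in different rows and different columns would account for excess mass greater than $2T(m)\ge m$. Hence all bad cells lie in one row or in one column. That line contains a cell that is not bad, because each excess has a zero and each peak is at most $T(m)$. There are therefore at most $q-1$ bad cells.

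The $q$ translations of $f'$ partition the grid, so one of them avoids all bad cells. Use it, and merge $f$ with the translate of $f'$ by addition. Let $e$ be the minimum of the sum of their excesses. The total excess mass becomes $m-qe$, and the new peak is at most

$$T(m)-e\le T(m-qe).$$

Since $s\ge\frac13$, at most two original vectors have mass above $s$. Merge the two of largest mass first, then add the others one at a time. Every waiting vector has mass at most $s$, so (5) preserves its peak bound. After a common translation of the labels, we obtain

$$P=f+\varphi U,\qquad f\ge0,\qquad \sum_y f(y)=m,\qquad f(0)=\max f\le T(m), \tag{6}$$

where $\varphi\ge0$ and $m+\varphi+d=1$.

**Why only one heavy site matters.** Given (6), set $b=\max\{0,[f(0)-(1-s)m]/s\}\le m$. The vector $f-b\delta_0$ is nonnegative, has mass $m-b$, and has no entry above $(1-s)(m-b)$. Indeed, when $b>0$ its entry at zero equals this bound, which is at least half its mass. Also,

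$$b\le\frac{T(m)-(1-s)m}{s}=\frac{s(1-m)}{1-s}.$$

Thus $p=b/(b+1-m)\le s$, where we take $p=0$ if $m=1$. Now

$$(P,d)=(f-b\delta_0,\,0)+\frac{\varphi}{1-p}\big(p\delta_0+(1-p)U,\,0\big)+\frac{d}{1-p}\big(p\delta_0,\,1-p\big). \tag{7}$$

After normalizing the first term, this is a convex combination, because $m-b+(1-m)/(1-p)=1$. The first point costs at most $A(s)$ by (2). The second costs $B(p)\le B(s)$. Neither cost depends on $D$. This proves $F\le F_*$ whenever (6) holds with $d=0$.

For $d>0$, it remains to arrange

$$F(p\delta_0,1-p;D)\le F_*. \tag{8}$$

Here $n(1-p)\ge1$. By convexity in $D$, it suffices to prove (8) for one light rule with an arbitrary profile $\kappa$. Translate the profile so that $\kappa(0)=\max\kappa$.

**A diffuse profile needs no randomization.** Suppose $(1-p)\kappa(0)\le1-s$. Choose the label $x$ that moves a smallest entry of $\kappa$ to zero. The cost in (8) is then $\sum_y e^{\lambda V(y)}$ for $V=p\delta_0+(1-p)\kappa(\cdot-x)$.

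Put $e=(1-p)\min\kappa$. The nonnegative vector $V-e$ has mass $m'=1-qe$. Its entry at zero is $p\le\min\{s,m'\}\le T(m')$. Its other entries are at most $1-s-e\le T(m')$. Up to translation, $V$ therefore satisfies (6) with $d=0$ and $\varphi=qe$, and (8) follows.

**A concentrated profile can be spread evenly.** Suppose $(1-p)\kappa(0)>1-s$, so $\kappa(0)>\frac12$. Put $v=e^{\theta\kappa}-1$. Then

$$v(0)>e^{\theta(1-\kappa(0))}-1\ge\sum_{y\ne0}v(y).$$

The system $\sum_x z(x)v(y-x)=\delta_0(y)$ is strictly diagonally dominant, so it has a solution $z\ne0$. Its equations at $y\ne0$ give $|z(y)|<\max|z|$. The equation at zero then gives $z(0)=\max|z|$.

Let $\pi_1$ be the label distribution proportional to $z(0)-z(x)$, so $\pi_1(0)=0$. Let $D_\xi$ correspond to the distribution $(1-\xi)U+\xi\pi_1$. By construction, every $D_\xi$ is constant away from zero, $D_0$ is constant everywhere, and $D_1(0)<D_1(1)$.

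Call $(p',\xi)$ *equalized* if

$$\frac{\theta p'}{1-p'}=\log\frac{D_\xi(1)}{D_\xi(0)}.$$

The $q$ terms of $F(p'\delta_0,1-p';D_\xi)$ are then equal. By the weighted arithmetic–geometric mean inequality, their common $n$th root is at most $p'e^{\theta\delta_0(y)}+(1-p')D_\xi(y)$ for each $y$. Average over $y$ and use $\sum_y D_\xi(y)=\sum_y e^{\theta\kappa(y)}\le e^\theta+q-1$. An equalized pair therefore costs at most $S(n)$.

Let $(p_0,1)$ be equalized. If $p\le p_0$, continuity supplies a $\xi$ that equalizes $p$, and (8) holds.

Otherwise $p_0<p<p_1$, where $(1-p_1)\kappa(0)=1-s$. Use $\pi_1$. For $x\neq0$, the probability vector $p_1\delta_0+(1-p_1)\kappa(\cdot-x)$ has entry exactly $1-s$ at $x$, so it satisfies (2). Since $n(1-p_1)\ge1$, Jensen's inequality gives $F(p_1\delta_0,1-p_1;D_1)\le A(s)$. Convexity on $[p_0,p_1]$ gives (8). □

**Remark 6.** The term $B(s)$ entered only through $\varphi>0$ in (7). Suppose that $s=\frac12$, every light profile has a zero, and the heavy labels can be chosen with $\max P\le\frac12$. Both uses of (6) then hold with $\varphi=0$, so $B(s)$ can be omitted from $F_*$.

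## 5 ONE POLICY FOR EVERY BUDGET

**Proposition 7 (Finite-budget bound).** *Fix $\rho\ge1$ and $\delta>0$. There is $K=K(q,\eta,\rho,\delta)$ such that, for all $M,N,k$ and each record $i\in\{{\rm pair},{\rm slip},{\rm keep}\}$,*

$$\mathcal R_i\le K^{k+1}M^\rho\exp\big[-N(\min\{E_0(\rho),\Gamma_i\}-\delta)\big],$$

*with $k=0$ for the uncorrupted records. The policy does not use $N$ or $k$.*

Take $n=1+\rho$ and $0<\varepsilon<1/36$. Below, $K$ denotes constants that may depend on $\varepsilon$. Constants in $O(\cdot)$ depend only on $q,\eta,\rho$. Neither kind depends on $M$ or $N$.

**A potential that dominates the error.** Define

$$w(u)=\begin{cases}\varepsilon e^{\theta u},&u\le0,\\ \min\{\varepsilon(1+\theta u),\,s\},&u\ge0,\end{cases}\qquad W(u)=\int_{-\infty}^u w(u')\,du'.$$

The function $w$ is nondecreasing and $\theta\varepsilon$-Lipschitz, and $\log w$ is $\theta$-Lipschitz. For scores $h\in\mathbb R^M$, set

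$$\Phi(h)=\min_{\ell,\,\tau}\Big[\tau+W(h_\ell-\tau)+r\sum_{j\ne\ell}W(h_j-\tau)\Big]. \tag{9}$$

This potential is nondecreasing, and adding a constant to every score adds that constant to $\Phi$. Since $r\ge1$, we may take $\ell$ to be a *leader*, a rule of largest score. Put

$$\mu_\ell=w(h_\ell-\tau),\qquad \mu_j=r\,w(h_j-\tau)\quad(j\neq\ell).$$

As $\tau$ decreases, their sum rises continuously from zero and reaches $s+(M-1)(1-s)\ge1$. By convexity, a level $\tau$ with $\sum_j\mu_j=1$ minimizes (9). At that level, $\mu_\ell\le s$ and $\mu_j\le r\mu_\ell$.

We need two bounds:

$$e^{\lambda\Phi(h)}\le KM^ne^{\lambda\max h},\qquad \sum_{j\ne\ell}e^{\lambda h_j}\le Ke^{\lambda\Phi(h)}. \tag{10}$$

For the first, evaluate (9) at the level $\max h+\theta^{-1}\log M$. For the second, $W\ge0$ gives $\Phi\ge\tau$. The rules with $h_j\le\tau$ satisfy $\sum e^{\lambda(h_j-\tau)}\le\sum e^{\theta(h_j-\tau)}\le1/\varepsilon$. At most $1/\varepsilon$ rules lie above $\tau$. For each $j\ne\ell$, the inequality $W(u)\ge su-K$ gives $\Phi\ge sh_\ell+(1-s)h_j-K\ge h_j-K$. These facts prove (10).

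**Why the potential grows slowly.** Let profiles $\kappa_j$ be given. If $s<\frac12$, assume $\min\kappa_\ell\le\varepsilon$. We claim that some deterministic labels satisfy

$$\sum_y e^{\lambda\Phi(h+\Delta(y))}\le F_*\,e^{O(\varepsilon^{1/4})}e^{\lambda\Phi(h)},\qquad \Delta_j(y)=\kappa_j(y-x_j). \tag{11}$$

If $s<\frac12$, first move the smallest entry of $\kappa_\ell$ onto another site. This creates a zero and changes each potential on the left by at most $\varepsilon$. Declare $j$ heavy if $\mu_j>\sqrt\varepsilon$. If some $\mu_j>s$, then $s<\frac12$, $j\ne\ell$, and $\mu_\ell\ge\mu_j/r>\frac16$. The leader is then heavy, so Lemma 5 applies.

Draw the light labels independently as the lemma prescribes. Let $\widehat D$ be $D$ without the expectation. Then

$$\mathbb E\sum_y\big(d\widehat D(y)-dD(y)\big)^2\le qe^{2\theta}\sum_{j\ \rm light}\mu_j^2\le qe^{2\theta}\sqrt\varepsilon.$$

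Fix a realization that meets this bound. Since $D\ge1$, it satisfies $d\log\widehat D\le d\log D+O(\varepsilon^{1/4})$.

For a given $y$, put $\sigma=\theta^{-1}\log\widehat D(y)\in[0,1]$. Evaluate (9) for the new scores at the old leader and the level $\tau+\sigma$. The argument of the $j$th term moves by $u_j=\Delta_j(y)-\sigma\in[-1,1]$.

By the Lipschitz bound on $w$, a heavy term increases by at most $\mu_ju_j+\theta\varepsilon$, and there are at most $\varepsilon^{-1/2}$ such terms. By the Lipschitz bound on $\log w$, a light term increases by at most $\mu_j(e^{\theta u_j}-1)/\theta$, for either sign of $u_j$. The choice of $\sigma$ makes these light bounds sum to zero. Hence

$$\Phi(h+\Delta(y))-\Phi(h)\le P(y)+\frac d\theta\log\widehat D(y)+\theta\sqrt\varepsilon. \tag{12}$$

Multiply by $\lambda=n\theta$, exponentiate, and sum over $y$. Lemma 5 gives (11).

**The paired-only policy.** Take $s=s^\star$. After $t$ acquisitions, let $a_{j,g}$ count the observations equal to the label of rule $j$ plus $g$. Define

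$$h_j=\frac1\varepsilon\log\sum_g e^{\varepsilon a_{j,g}},\qquad \kappa_j(g)=e^{\varepsilon(a_{j,g}-h_j)}.$$

Observing $y$ raises $h_j$ by $\varepsilon^{-1}\log[1+(e^\varepsilon-1)\kappa_j(y-x_j)]\le\kappa_j(y-x_j)+\varepsilon$.

Call $j$ *flat* if $\min\kappa_j>\varepsilon$. Some $a_{j,g}$ is at most $t/q$, so a flat rule has $h_j\le t/q+K$. If the leader is flat, ask any query. Otherwise ask the query in (11). At the end, output the leader.

Let $\Sigma_t$ be the sum of $e^{\lambda\Phi}$ over all $q^t$ records. By (10), extensions of records with a flat leader contribute at most $KM^n(qe^{\lambda/q})^{t+1}$ to $\Sigma_{t+1}$. Since $qe^{\lambda/q}\le F_*$,

$$\Sigma_0\le KM^n,\qquad \Sigma_{t+1}\le F_*e^{O(\varepsilon^{1/4})}\Sigma_t+KM^nF_*^{t+1}.$$

Thus $\Sigma_N\le K(N+1)M^nF_*^Ne^{O(\varepsilon^{1/4})N}$.

Under rule $j$ and any offset, a record has probability at most $Z^{-N}e^{\lambda h_j}$. By (10), the error averaged over rules is at most $K\Sigma_N/(MZ^N)$. An initial uniform relabeling of the rules turns this average into a bound for every rule. Finally, $\log(Z/F_*)=\min\{E_0(\rho),\Gamma_{\rm pair}\}$. A small $\varepsilon$ proves the paired-only bound.

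**The slipping policy.** Take $s=\frac12$, so that (11) holds for all profiles. Divide time into blocks of length $L$. Let $h_j$ be the sum of the preceding scores computed separately in each block begun so far. Take $\kappa_j$ from the current block, and always ask the query in (11).

Opening a block adds $\varepsilon^{-1}\log q$ to every score. In total this multiplies $\Sigma_N$ by at most $q^{\lambda(N/L+1)/\varepsilon}$. An offset sequence with at most $k$ changes is constant on all but $k$ blocks, so its likelihood is at most $Z^{-N}e^{\lambda(h_j+kL)}$. Choose $\varepsilon$ small and then $L$ large. The same calculation gives the slipping bound.

**The retained-reference benchmark.** For $q=2$, use the paired-only policy. For $q\ge3$, take $s=\frac12$, $h_j=a_{j,0}$ and $\kappa_j=\delta_0$. Group the heavy rules by merging the two lightest groups while at least four remain. This leaves at most three groups, each of mass at most $\frac12$. Give them distinct labels. Remark 6 removes $B$ from (11), and the same calculation completes Proposition 7. □

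**Small values of $\rho$.** For $0\le\rho\le1$, use independent uniform labels and maximize the likelihood over rules and offset sequences. There are $G=e^{o(N)}$ such sequences when $k=o(N)$. Each shifted word of a wrong rule is uniform and independent of the true word and the noise. The random-coding argument of Gallager (1965) bounds the error by $(MG)^\rho e^{-NE_0(\rho)}$. Together with Proposition 7, this achieves every term in (3).

## 6 WHAT NO POLICY CAN RECOVER

We bound the *summed error*, the sum of error probabilities over rules and over a family of at most $qN$ offset sequences. It suffices to consider deterministic policies, since the bounds can be averaged over a random seed.

For two rules, let $L_j(y)$ be the largest likelihood of record $y$ over the family. Every decision is wrong for one of the rules, so the summed error is at least $\sum_y\min\{L_1(y),L_2(y)\}$. We estimate this overlap with an auxiliary law $Q$, built from two kinds of stage.

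**Following one rule.** Fix a rule and an offset. Draw each observation with probability proportional to $e^{\lambda s\mathbf 1\{y=x\}}$, where $x$ is that rule's current label plus its offset. When the stage ends, give the other rule its best constant offset for the stage. This offset explains at least a fraction $1/q$ of the observations. Its likelihood is therefore at least $(e^{\lambda/q}/Z)^{t}$ for a stage of length $t$.

Let $a_1$ be the mean one-step log ratio of $Q$ to the likelihood of the followed rule. Let $b_1$ be the mean log ratio of $Q$ to $e^{\lambda/q}/Z$. Direct substitution gives

$$sa_1+(1-s)b_1=\log\frac Z{B(s)},\qquad b_1-a_1=\lambda\Big(\frac{e^{\lambda s}}{e^{\lambda s}+q-1}-\frac1q\Big)>0.$$

**A contest with fixed offsets.** Fix both offsets, with one-step laws $P_1$ and $P_2$. Draw each observation proportionally to $P_1^sP_2^{1-s}$. If the shifted labels coincide, both log ratios vanish. Otherwise their means $a_2,b_2\ge0$ satisfy

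$$sa_2+(1-s)b_2=\log\frac Z{A(s)},\qquad a_2-b_2=\lambda\frac{e^{\lambda(1-s)}-e^{\lambda s}}{A(s)}\ge0.$$

All these increments are bounded. Suppose the conditional means sum to at most $N\Gamma+O(1)$ for both rules. By Chebyshev's inequality for martingales, both $\log(Q/L_j)$ are at most $N\Gamma+O(\sqrt N)$ with $Q$-probability at least $\frac12$. It follows that

$$\sum_y\min\{L_1(y),L_2(y)\}\ge e^{-N\Gamma-O(\sqrt N)}. \tag{13}$$

**Why the rate-zero constants are optimal.** A contest throughout, with $s=\frac12$ and zero offsets, gives (13) with $\Gamma=\beta$ for all three records.

For a persistent offset with $s^\star<\frac12$, take $s=s^\star$, so $A(s)=B(s)$. Follow rule 1 at offset zero for a fraction $\nu$ of the budget. Then hold a contest, with rule 2 at its best offset from the first stage. Choose $\nu$ so that $\nu(b_1-a_1)=(1-\nu)(a_2-b_2)$. The two bounds $\nu a_1+(1-\nu)a_2$ and $\nu b_1+(1-\nu)b_2$ are then equal. Their average with weights $s,1-s$ is $\Gamma_{\rm pair}$, so (13) holds with that constant.

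For a slipping offset, take $s=\frac12$. Follow rule 1 at offset zero during the first half, and let $g$ be the best offset of rule 2 for that half. Follow rule 2 at offset $g$ during the second half, and let rule 1 slip at the midpoint to its best offset. Both means are $(a_1+b_1)/2=\log(Z/B(\frac12))$. Together with the bound $\beta$, this gives (13) with $\Gamma_{\rm slip}$.

In this construction each offset sequence changes at most once, *even if it must start from zero before the first observation*. Rule 2 changes at the start, and rule 1 at the midpoint.

For a retained reference with $q=2$, we use a published converse. The least average error for three messages over a binary symmetric channel with noiseless feedback has exponent

$$-\log\big(\eta^{1/3}(1-\eta)^{2/3}+\eta^{2/3}(1-\eta)^{1/3}\big)=\Gamma_{\rm keep}$$

(Berlekamp, 1964; Burnashev, 2022). Restricting to two or three rules now proves all converses at $R=0$.

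**Why the losses add at positive rates.** Consider the retained or the slipping record, with its constant $\Gamma$. Split the budget as $N_1+N_2$, with $N_1/N\to\nu\in(0,1]$. Use offset sequences that are zero throughout the first part and, for the slipping record, change at most once afterwards.

Fix $\rho\ge0$, and put $\theta=\lambda/(1+\rho)$ and $\alpha=e^\theta/(e^\theta+q-1)$. Writing ${\rm kl}$ for binary relative entropy, substitution gives

$${\rm kl}(\alpha\,\|\,1/q)=R_\rho,\qquad {\rm kl}(\alpha\,\|\,1-\eta)=E_0(\rho)-\rho R_\rho.$$

Let $a=\lfloor\alpha N_1\rfloor$. Whatever the policy, each rule agrees in exactly $a$ places with $J=\binom{N_1}{a}(q-1)^{N_1-a}$ prefixes. If $\nu R_\rho<R$, then $MJ\ge4q^{N_1}$ for large $N$.

At each prefix, split the rules with exactly $a$ agreements into disjoint triples, leaving at most two over. The total number of triples is at least $(MJ-2q^{N_1})/3\ge MJ/6$. For each triple, the continuation is a three-rule audit whose offset starts from zero. By the rate-zero bounds, its summed error is at least $e^{-N_2\Gamma-o(N)}$. Therefore

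$$MqN\,\mathcal R\ge\frac{MJ}{6}\,e^{\lambda a}Z^{-N_1}e^{-N_2\Gamma-o(N)}.$$

The factor $Je^{\lambda a}Z^{-N_1}$ is a binomial probability with exponent ${\rm kl}(\alpha\,\|\,1-\eta)$. Hence

$$\limsup-\tfrac1N\log\mathcal R\le\nu\,[E_0(\rho)-\rho R_\rho]+(1-\nu)\Gamma.$$

If $0<R\le R_{\rho_\Gamma}$, take $\rho=\rho_\Gamma$ and $\nu\uparrow R/R_\rho$. Otherwise take $\nu=1$ and $R_\rho\uparrow R$. Both choices give $\mathcal E(R;\Gamma)$. Since $\mathcal R_{\rm pair}\ge\mathcal R_{\rm keep}$, this completes Theorems 2 and 3. □

## 7 A PERSISTENT OFFSET CAN BREAK CONVEXITY

The last argument used a slip to renew the rival's freedom of offset. Without a slip, the first part of the audit also reveals which offset suits each surviving rule. The auditor can exploit this.

**Proposition 8 (Failure of the straight-line bound).** *Let $q\ge4$, $\eta<\eta_q$, $\rho=\rho_\beta$ and $n=1+\rho$. Then*

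$$\liminf-\tfrac1N\log\mathcal R_{\rm pair}\ge\min\{\beta-\rho R,\ \Gamma_{\rm pair}-n(1-s^\star)R\}. \tag{14}$$

*For $\eta$ sufficiently close to $\eta_q$, the paired-only exponent equals $\beta-\rho R$ on a nondegenerate interval, although it is $\Gamma_{\rm pair}<\beta$ at zero. It is therefore not convex.*

*Proof.* Since $S(2)=Z/q+(1-1/q)A(\frac12)>A(\frac12)=S(n)$, we have $n>2$. Write $s=s^\star$ and use the paired-only scores. Let $\Phi_1$ and $\Phi_2$ be the potentials (9) with parameters $\frac12$ and $s$. Put $F_1=A(\frac12)$, $F_2=A(s)=B(s)$, and

$$\Psi_t=\min_{i=1,2}e^{\lambda\Phi_i}F_i^{N-t}.$$

Call a record *exceptional* if its leader is flat or its flat rules have total $\Phi_1$-mass above $\varepsilon$.

*Ordinary records.* Inequality (11) holds for $\Phi_2$ with $F_2$. We show that it holds for $\Phi_1$ with $F_1$. Give every nonflat profile a zero, which changes the potential by at most $\varepsilon$. Replace each flat profile by $\delta_0$ when choosing labels, which changes the right side of (12) by $O(\varepsilon)$.

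Add the heavy vectors in decreasing order of mass, keeping their sum $P$ at most $\frac12$. If the next vector $f$ has mass $\mu$, then $\min P+\max f\le\frac12$. For the second vector this holds because $\min P=0$. For later vectors, $\mu\le\frac13$ gives $(1-\mu)/q+\mu\le\frac12$. Also $\max P+\min f\le\frac12$. The bad-cell argument with threshold $\frac12$ therefore supplies a translation, and Remark 6 applies. At an ordinary record, ask the query for the potential that attains $\Psi_t$.

*Exceptional records.* Put $\tau'=t/q+\theta^{-1}\log M+K$. For large enough $K$, we claim that

$$h_j\le\tau'\ \ (j\ne\ell),\qquad \sum_{j\ne\ell}e^{\theta(h_j-\tau')}\le1/\varepsilon.$$

This is immediate if the leader is flat. Otherwise, the flat mass and the inequality $w(u)\le\varepsilon e^{\theta u}$ bound the level $\tau$ of $\Phi_1$ by $t/q+\theta^{-1}\log M$ plus a constant. A nonflat rival has mass below $\frac12$, so its score is at most $\tau+1/(\theta\varepsilon)$. This gives the first assertion, and $\sum_j w(h_j-\tau')\le1$ gives the second.

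Evaluate (9) at $\tau'$. If $h_\ell\le\tau'$, then $\Phi_1\le\tau'+K$. Otherwise $\Phi_2\le(1-s)\tau'+sh_\ell+K$. For each $j$ and $g$, the sum of $e^{\lambda sa_{j,g}}$ over all records is $(e^{\lambda s}+q-1)^t$. The sum of $\Psi_t$ over exceptional records is consequently at most

$$K\big(M^nF_1^N+M^{1+n(1-s)}F_2^N\big).$$

One acquisition multiplies $\Psi_t$ by at most a constant, so any query will do at these records. The recursion of Section 5, followed by (10), proves (14).

As $\eta\uparrow\eta_q$, we have $s\to\frac12$ and $\Gamma_{\rm pair}\to\beta$, while $ns-1$ and $R_\rho$ have positive limits. On the interval $(\beta-\Gamma_{\rm pair})/(ns-1)\le R\le R_\rho$, the bound (14) meets the upper bound in (4). A convex function lies above the extension of each of its linear pieces, and this fails at zero. □

## 8 RELATION TO THE CLOSEST WORK

**Paired-only audits and controlled sensing.** Anonymous (2026) introduced the comparison of records and proved the case $q=M=2$ of Theorem 2. That paper also finds an exactly optimal policy at each finite horizon, which we do not extend. Our sums over records follow its analysis under a fair measure. It observed that its exponent coincides with the three-message feedback exponent and with a rate of Nitinawarat et al. (2013). Theorem 2 shows that these two binary obstructions do not compound. The coincidence fails for larger alphabets below the threshold and for ternary responses.

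**Feedback coding over a known channel.** The binary rate-zero exponent is due to Berlekamp (1964) and Zigangirov (1970); see also Burnashev (2022). Zigangirov, D'yachkov (1975) and Burnashev (1988) gave achievable exponents at positive rates, reviewed by Nakiboğlu & Zheng (2012). Zong (2026) determines the feedback reliability of finite memoryless channels through a game. Our retained-reference experiment belongs to that class and serves here as a benchmark. The paired-only and slipping experiments do not, because their hidden offset couples the acquisitions.

**Unknown channels.** Shrader & Permuter (2009) study feedback capacity for compound channels. Tchamkerten & Telatar (2006) study exponents for unknown channels with variable stopping. Bergh et al. (2023) show that adaptation can help in composite channel discrimination. These works do not give the fixed-budget exponents above.

**Borrowed tools.** Querying so as to balance weights goes back to Horstein (1963) and Berlekamp, and tracking an exponential moment follows Zigangirov. The minimization over a level in (9) has the form of an optimized certainty equivalent (Ben-Tal & Teboulle, 2007). Our positive-rate converse adapts feedback sphere packing (Dobrushin, 1962) and the straight-line argument of Shannon et al. (1967). The steps specific to the hidden reference are Lemma 5, the two-stage offset converses, and Proposition 8.

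## 9 INTERPRETATION AND LIMITS

A missing reference matters only when a rival resting at chance level creates a more likely error than those already present in the raw experiment. A third binary rule creates an equally likely error. With four or more response values and enough noise, a direct contest between two rules is already the dominant error. A slip is more damaging than a persistent offset because each rule can rest at chance in turn.

The slipping exponent is determined in all cases, as is the criterion for a reference to have value. The persistent exponent is not. For $q=3$, and for $q\ge4$ with $\eta<\eta_q$, we have only bounds on part or all of $0<R<R_{\rho_{\Gamma_{\rm pair}}}$. Proposition 8 shows that the lower bound in (4) is not the general answer there.

The results assume symmetric noise and access to every label assignment. The policies use $\eta$ and keep a score for every rule. For $q\ge3$, a log that records only equality of responses is coarser than ours, so only the converses transfer to it. The slipping model stores each consecutive difference once, and redundant comparisons would define another experiment.

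## REFERENCES

Anonymous. One reference bit and the statistical cost of paired-only audits. Submission to ICLR 2027, 2026.

A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance*, 17(3), 2007.

B. Bergh, N. Datta, and R. Salzmann. Composite classical and quantum channel discrimination. arXiv:2303.02016, 2023.

E. R. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.

M. V. Burnashev. On the reliability function of a binary symmetrical channel with feedback. *Problems of Information Transmission*, 24(1), 1988.

M. V. Burnashev. On the reliability function for a BSC with noiseless feedback at zero rate. *Problems of Information Transmission*, 58(3), 2022.

R. L. Dobrushin. An asymptotic bound for the probability of error of information transmission through a memoryless channel using feedback. *Problemy Kibernetiki*, 8, 1962.

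A. G. D'yachkov. Upper bounds on the error probability for discrete memoryless channels with feedback. *Problems of Information Transmission*, 11(4), 1975.

R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 11(1), 1965.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3), 1963.

B. Nakiboğlu and L. Zheng. Errors-and-erasures decoding for block codes with feedback. *IEEE Transactions on Information Theory*, 58(1), 2012.

S. Nitinawarat, G. K. Atia, and V. V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 58(10), 2013.

C. E. Shannon, R. G. Gallager, and E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels. I. *Information and Control*, 10(1), 1967.

B. Shrader and H. Permuter. Feedback capacity of the compound channel. *IEEE Transactions on Information Theory*, 55(8), 2009.

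A. Tchamkerten and İ. E. Telatar. Variable length coding over an unknown channel. *IEEE Transactions on Information Theory*, 52(5), 2006.

K. Sh. Zigangirov. Upper bounds for the error probability for channels with feedback. *Problems of Information Transmission*, 6(2), 1970.

Y. Zong. Fixed-length feedback reliability of finite discrete memoryless channels. arXiv:2612.28071, 2026.
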